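# Laplace's method and BIC for least absolute values with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can be lost, in the worst design, when the contrast in a Laplace integral is replaced by its expectation? Consider a regression with $d$ coefficients, an independent Gaussian noise and an even convex loss $\rho$ whose weight function $\rho'(t)/t$ is non-increasing, such as the absolute value or Huber's loss. We prove that the expected logarithm of the integral changes by at most $d\,\mathrm E\rho(\varepsilon_1)$, for every sample size, full rank design and mean vector. Least squares attain this bound. We also obtain sharp bounds for the moments of the integral and for the exponential moments of the minimized contrast. For least absolute values and a correctly specified mean, we deduce a Laplace formula and a BIC with an error of order $d$, uniformly over the designs. These two formulas hold for every i.i.d. symmetric unimodal noise with finite mean and bounded density, provided $d=o(n)$ when the scale is unknown.

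**Keywords:** Laplace's method; BIC criterion; Least absolute values regression; Degrees of freedom; Heat equation

## 1 Introduction

Let $Y=(Y_1,\dots,Y_n)'$ be observed together with regressors $X_1,\dots,X_n\in\mathbb R^d$. For a loss $\rho$, define the contrast, its minimum and its Laplace integral by
$$W_n(\theta)=\sum_{i=1}^n\rho(Y_i-X_i'\theta),\qquad \widehat W_n=\min_{\theta}W_n(\theta),\qquad I_n=\int_{\mathbb R^d}e^{-W_n(\theta)}\,d\theta. \tag{1.1}$$
The BIC of Schwarz [18] comes from comparing $-\log I_n$ with $\widehat W_n$. Bardet [4] made this comparison for $\rho(t)=|t|$ and $Y_i=X_i'\theta^*+\varepsilon_i$, with $d$ fixed, i.i.d. regressors and $n\to\infty$. His argument has two steps. The contrast, centered at $\theta^*$, is first replaced by its expectation inside the integral. Then the gain due to the fit,
$$B_n=\sum_{i=1}^n|\varepsilon_i|-\min_\theta\sum_{i=1}^n|Y_i-X_i'\theta|, \tag{1.2}$$
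is shown to be bounded in probability.

For least squares and a Gaussian noise, the mean cost of each step on the logarithmic scale is exactly $d\,\mathrm E\rho(\varepsilon_1)$, whatever the design. This follows from rotation invariance. For least absolute values both costs depend on the design, and we ask how large they can be.

The answer is that the least squares identities survive as inequalities. Suppose that the noise is i.i.d. Gaussian and that $\rho$ is even and convex, with $\rho(0)=0$ and $\rho'(t)/t$ non-increasing on $(0,\infty)$. Then, for every design of rank $d<n$ and every mean vector,
$$0\le \mathrm E\log I_n-\log\int_{\mathbb R^d}e^{-\mathrm EW_n(\theta)}d\theta\le d\,\mathrm E\rho(\varepsilon_1), \tag{1.3}$$
$$0\le \min_\theta \mathrm EW_n(\theta)-\mathrm E\widehat W_n\le d\,\mathrm E\rho(\varepsilon_1). \tag{1.4}$$
These are special cases of Theorems 1 and 2, which treat moments of any real order of $I_n$ and exponential moments of $\widehat W_n$. In particular $\mathrm EB_n\le d\,\mathrm E|\varepsilon_1|$. This last bound extends to integrable Gaussian scale mixtures, including the Laplace noise, and equality holds only when the model amounts to deleting $d$ given observations.

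The quantitative Laplace formulas known to us need regularity or concentration assumptions. Barber, Drton and Tan [3] treat smooth generalized linear models. Bhattacharya and Pati [8] obtain non-asymptotic bounds under conditions on the likelihood ratio and the posterior. Nava and Sigrist [15] treat the quantile loss when information accumulates in all identifiable directions. The errors in [3, 15] tend to zero. Ours is of order $d$, which is unavoidable for our formula once all designs are allowed.

The closest results to Theorem 2 are geometric. Vaaler [19] proved that coordinate subspaces give the central sections of the cube of least volume, and Zwierzyński [20] proved the same for surface area. The work of Meyer and Pajor [13], see also [5], compares Laplace transforms for the $\ell_r$ norm of the *least squares* residuals. For $1\le r\le2$, Theorem 2 gives their upper bound with the smaller, minimized norm. Ivanov [12] recently found the largest volume of a projection of the cross-polytope, and his inequality is a limiting case of Theorem 2 (Remark 2).

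Our proofs interpolate along the heat equation. This method is used for other inequalities in [6, 9], and together with the Brascamp–Lieb variance inequality in [14]. The Jacobian in (4.5) is standard for M-estimators, see [7]. The point here is that the rate of loss along the flow is bounded by a combination of curvatures with total weight $d$, and that these curvatures are largest at the origin.

Section 2 contains the inequalities and the Laplace formula, Section 3 applies them to the BIC, and Section 4 contains the proofs.

## 2 A Laplace formula for an arbitrary design

### 2.1 Notation and assumptions

Throughout, $Y=\mu+\varepsilon$ with $\mu\in\mathbb R^n$. The matrix $X$ with rows $X_i'$ is deterministic and of rank $d$, with $1\le d<n$. A random design independent of the noise is handled by conditioning. We use the following notation.

- $\mathcal V$ is the column space of $X$. The model is *correct* if $\mu\in\mathcal V$.
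- $X$ is a *dummy design* if $\mathcal V$ is spanned by $d$ vectors of the canonical basis $(e_i)$.
- $\mathcal E_s[Z]=s^{-1}\log\mathrm Ee^{sZ}$ for $s\ne0$, and $\mathcal E_0[Z]=\mathrm EZ$.
- For $Z>0$, $\|Z\|_q=(\mathrm EZ^q)^{1/q}$ for $q\neq0$, and $\|Z\|_0=\exp(\mathrm E\log Z)$. Thus $\|e^{-Z}\|_q=\exp(-\mathcal E_{-q}[Z])$.
- $G$ is a standard Gaussian variable.

**Class DW (Decreasing Weight):** *The loss $\rho$ belongs to Class DW if $\rho(x)=\int_0^{|x|}\psi(t)\,dt$, where $\psi:(0,\infty)\to(0,\infty)$ is non-decreasing and $\psi(t)/t$ is non-increasing.*

We extend $\psi$ as an odd function. The class contains $|t|^r$ for $1\le r\le2$, Huber's loss, $\log\cosh t$, $\sqrt{1+t^2}-1$, and their positive multiples.

**Classes GMN and UMN (Gaussian and Uniform Mixture Noise):** *Suppose that $\varepsilon_i=\xi_i\zeta_i$, where the $\zeta_i$ are i.i.d. and independent of the non-negative vector $(\xi_i)$, and that $\mathrm E|\varepsilon_i|=m\in(0,\infty)$ for all $i$. The noise belongs to Class GMN if $\zeta_1$ is standard Gaussian, and to Class UMN if $\zeta_1$ is uniform on $[-1,1]$. We set $\kappa=1$ in the first case and $\kappa=4/\pi$ in the second.*

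Class GMN contains the i.i.d. Laplace and logistic noises and the integrable Student noises, see [1]. By Khintchine's representation, Class UMN contains every integrable i.i.d. symmetric unimodal noise. The scales $\xi_i$ may be arbitrarily dependent and have infinite variance. The signs are independent, so these classes do not contain all the time series considered in [4].

### 2.2 Smoothing the loss

For a Lipschitz loss and a fixed $s\in\mathbb R$, define
$$\rho_\tau(x)=\mathcal E_s\big[\rho(x+\sqrt\tau\,G)\big],\qquad \tau\ge0. \tag{2.1}$$
Our key lemma is a relative of the GHS inequality of statistical mechanics [11].

**Lemma 1.** *Let $\rho$ be a Lipschitz loss in Class DW, $s\in\mathbb R$ and $\tau>0$. Then $\rho_\tau$ is smooth and even, $|\rho_\tau'|\le\sup\psi$, and $\rho_\tau'(x)/x$ is strictly decreasing on $(0,\infty)$. Moreover,*
$$0<\rho_\tau''(x)<\rho_\tau''(0)\qquad\text{for all }x\ne0. \tag{2.2}$$

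### 2.3 The integral and the minimum under a Gaussian noise

**Theorem 1.** *Let $\rho$ belong to Class DW, $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma>0$, and $\mu\in\mathbb R^n$. Let $q\in\mathbb R$ be such that $c_q=\mathcal E_{-q}[\rho(\varepsilon_1)]$ is finite, and set $K_q=\int_{\mathbb R^d}\|e^{-W_n(\theta)}\|_q\,d\theta$. If $q\le1$, then*
$$K_q\le\|I_n\|_q\le e^{(1-q)\,d\,c_q}\,K_q. \tag{2.3}$$
*If $q\ge1$, both inequalities are reversed. The second one is an equality when $\rho$ is quadratic.*

The condition $c_q<\infty$ always holds if $q\ge0$ or if $\rho$ is Lipschitz. The first inequality in (2.3) is Minkowski's. The content of the theorem is the second, whose constant does not depend on $n$, $X$ or $\mu$.

The case $q=0$ is (1.3). Its constant is optimal even among the losses $\rho(t)=\lambda|t|$. Indeed, for a dummy design the middle term of (1.3) equals $d\big(\lambda\mathrm E|\varepsilon_1|-\frac12\log\lambda+O(1)\big)$ as $\lambda\to\infty$.

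**Theorem 2.** *Let $\rho$, $\varepsilon$ and $\mu$ be as in Theorem 1, and let $s\in\mathbb R$ be such that $\mathcal E_s[\rho(\varepsilon_1)]$ is finite. Then*
$$\mathcal E_s\big[\widehat W_n\big]\ge\inf_\theta\mathcal E_s\big[W_n(\theta)\big]-d\,\mathcal E_s[\rho(\varepsilon_1)]. \tag{2.4}$$
*If the model is correct, this reads*
$$\mathcal E_s\big[\widehat W_n\big]\ge(n-d)\,\mathcal E_s[\rho(\varepsilon_1)]. \tag{2.5}$$
*If $\rho$ is Lipschitz, equality holds in (2.4) if and only if $X$ is a dummy design.*

In this sense a robust fit always leaves at least $n-d$ degrees of freedom. In a correct Gaussian model, $\widehat W_n/(n-d)$ never has a negative bias for $\mathrm E\rho(\varepsilon_1)$. It also satisfies the Chernoff bound of a mean of $n-d$ independent terms:
$$\mathrm P\big(\widehat W_n\le(n-d)x\big)\le\Big(\inf_{t\ge0}e^{tx}\,\mathrm Ee^{-t\rho(\varepsilon_1)}\Big)^{n-d}.$$

**Remark 1.** The condition on $\psi(t)/t$ cannot be dropped. Let $H$ be the orthogonal projector onto $\mathcal V$, let the model be correct, and take $\rho(t)=|t|^r$. Evaluating the contrast at the least squares estimator gives
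$$\mathrm E\widehat W_n\le\sum_i(1-H_{ii})^{r/2}\,\mathrm E|\varepsilon_1|^r.$$
For $r>2$, inequality (2.5) with $s=0$ therefore fails for every non-dummy design. For $r=1$, the same bound gives $\mathrm EB_n\ge\frac d2\mathrm E|\varepsilon_1|$. Under a Gaussian noise, the design can thus change $\mathrm EB_n$ by a factor of at most two.

**Remark 2.** Take $\rho(t)=|t|$, $\mu=0$, $\sigma=1$ and $k=n-d$. Let $P$ be the orthogonal projection of the unit $\ell_1$ ball onto $\mathcal V^\perp$. Then $\widehat W_n$ is the gauge of $P$ evaluated at the projection of $\varepsilon$, so that
$$t^k\,\mathrm Ee^{-t\widehat W_n}\longrightarrow(2\pi)^{-k/2}\,k!\,\mathrm{vol}_k(P)\qquad(t\to\infty).$$
Letting $s\to-\infty$ in (2.5) gives Ivanov's inequality $\mathrm{vol}_k(P)\le2^k/k!$. We do not know whether (2.5) can be strengthened to a stochastic domination.

### 2.4 Laplace's method for least absolute value regression

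For the absolute value, the case $s=0$ of (2.5) extends to non-Gaussian noises.

**Proposition 1.** *If the model is correct and the noise belongs to Class GMN or UMN, then*
$$\mathrm EB_n\le\kappa\,d\,m. \tag{2.6}$$
*In Class GMN, equality holds if and only if $X$ is a dummy design.*

Symmetry alone would not suffice. For independent signs and $X=(1,\dots,1)'$, one has $B_n=|\sum_i\varepsilon_i|$, which is of order $\sqrt n$. We do not know whether $4/\pi$ can be replaced by $1$ in Class UMN.

From now on, $\widehat\theta$ is a least absolute value estimator and $\widehat S_n=\sum_i|Y_i-X_i'\widehat\theta|$.

**Proposition 2.** *Under the assumptions of Proposition 1, suppose that each $\varepsilon_i$ has a density bounded by $f_0$. For $\lambda>0$, define $\Delta_n$ by*
$$\int_{\mathbb R^d}\exp\Big(-\lambda\sum_{i=1}^n|Y_i-X_i'\theta|\Big)d\theta=e^{-\lambda\widehat S_n}\Big(\frac{\pi}{\lambda f_0}\Big)^{d/2}\det(X'X)^{-1/2}\,e^{\Delta_n}. \tag{2.7}$$
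*Set $b=\kappa\lambda m$ and $C=b+\log(1+b)+\frac12\log\frac{4f_0}{\pi\lambda}$. Then*
$$-b\,d\le\mathrm E\Delta_n\le C\,d\qquad\text{and}\qquad\mathrm E|\Delta_n|\le(1+b+C)\,d. \tag{2.8}$$

The order $d$ is exact. For a dummy design and a Laplace noise with parameter $\lambda$, taking $f_0=\lambda/2$ gives $\Delta_n=\frac d2\log(2/\pi)$.

**Remark 3.** Our proof writes $\Delta_n=A_n-\lambda B_n$, where $A_n$ comes from the first step described in the introduction. Lemma 1 and (4.15) in the preprint version of [4] amount to $A_n\to0$, and this needs a correction. Consider the median of an i.i.d. noise whose density is continuous at $0$ with value $f_0$. Pollard's expansion [16] gives
$$\sum_i\big(|\varepsilon_i|-|\varepsilon_i-t/\sqrt n|\big)=tZ_n-f_0t^2+o_P(1),$$
with $Z_n$ asymptotically standard Gaussian. By concavity one may integrate its exponential, and $A_n=\lambda Z_n^2/(4f_0)+o_P(1)$. This term is bounded in probability, so it does not affect the leading terms of the BIC. We use no statement of [4].

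## 3 BIC for least absolute deviation regression

The Laplace log-likelihood is
$$\ell_n(\theta,\lambda)=n\log(\lambda/2)-\lambda\sum_{i=1}^n|Y_i-X_i'\theta|.$$
Suppose first that the model is correct and that the noise is i.i.d. Laplace with a known parameter $\lambda$. Let $\widehat{BIC}=-2\log\int e^{\ell_n(\theta,\lambda)}d\theta$. Here $b=1$ and $C<1.47$, so Proposition 2 gives, for every $n>d$ and every design,
$$\mathrm E\Big|\widehat{BIC}+2\ell_n(\widehat\theta,\lambda)-\log\det\Big(\frac{\lambda^2X'X}{2\pi}\Big)\Big|\le7d. \tag{3.1}$$
When $\lambda$ is unknown, it is estimated by $\widehat\lambda=n/\widehat S_n$.

**Proposition 3.** *Let the noise be i.i.d., with a fixed symmetric unimodal law having a finite mean and a bounded density. Consider any sequence of correct models with $d=o(n)$. Then $\widehat{BIC}=-2\log\int_0^\infty\int_{\mathbb R^d}e^{\ell_n(\theta,\lambda)}d\theta\,d\lambda$ satisfies*
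$$\widehat{BIC}=-2\ell_n(\widehat\theta,\widehat\lambda)+\log\det(X'X)+\log n+O_P(d). \tag{3.2}$$

The term $\log n$ accounts for $\lambda$ and is common to all models. If $d$ is fixed and $X'X/n$ has a positive definite limit, we recover the penalty $d\log n$ of [4]. Formula (3.2) also covers leverage points and heavy-tailed or trending regressors. For instance, $X_i=(1,i,\dots,i^{d-1})'$ with $d$ fixed gives the penalty $d^2\log n$.

## 4 Proofs

### 4.1 Proof of Lemma 1

Smoothness and evenness are clear from (2.1). Let $\nu_x$ be the probability measure with density proportional to $e^{xt/\tau}w(t)$, where $w(t)=\exp\big(s\rho(t)-t^2/(2\tau)\big)$ is even. Differentiating (2.1) gives, also for $s=0$,
$$\rho_\tau'(x)=\int\psi\,d\nu_x,\qquad\rho_\tau''(x)=\frac1\tau\,\mathrm{Cov}_{\nu_x}\big(\psi(t),t\big).$$
Thus $|\rho'_\tau|\le\sup\psi$. Also $\rho_\tau''>0$, because $\psi$ is non-decreasing and not constant on $\mathbb R$.

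An integration by parts gives $\int t\,d\nu_x=x+s\tau\rho_\tau'(x)$. For $x>0$, divide by $\rho_\tau'(x)>0$ and group $t$ with $-t$:
$$\frac{x}{\rho_\tau'(x)}+s\tau=\frac{\int_0^\infty\frac t{\psi(t)}\,\psi(t)\sinh(xt/\tau)\,w(t)\,dt}{\int_0^\infty\psi(t)\sinh(xt/\tau)\,w(t)\,dt}.$$
The function $t/\psi(t)$ is non-decreasing, and it is not constant since $\psi$ is bounded. For $x_2>x_1>0$, the ratio $\sinh(x_2t/\tau)/\sinh(x_1t/\tau)$ is strictly increasing in $t$, because $z\coth z$ is strictly increasing. By Chebyshev's association inequality, the right side is strictly increasing in $x$.

Hence $\rho_\tau'(x)/x$ is strictly decreasing. Its derivative is non-positive and its limit at $0$ is $\rho_\tau''(0)$. Therefore $\rho_\tau''(x)\le\rho_\tau'(x)/x<\rho_\tau''(0)$. $\square$

### 4.2 Proof of Theorem 1

Replacing $(Y,X,\rho)$ by $(Y/\sigma,X/\sigma,\rho(\sigma\,\cdot))$ leaves $W_n$ unchanged, so we take $\sigma=1$. Steps 1 and 2 hold for any $s\in\mathbb R$. In Steps 2 and 3, $\rho$ is Lipschitz.

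**Step 1: a comparison principle.** Let $V(\tau,y)$ be continuous on $[0,1]\times\mathbb R^n$ and of class $C^{1,2}$ for $\tau>0$. Assume that $\nabla V$ is bounded, and that $\partial_\tau V$ and $\nabla^2V$ are bounded on $[\delta,1]\times\mathbb R^n$ for each $\delta>0$. Set
$$\mathcal HV=\partial_\tau V-\tfrac12\mathrm{tr}\,\nabla^2V-\tfrac s2|\nabla V|^2.$$
We claim that
$$\mathcal HV\le0\quad\Longrightarrow\quad\mathcal E_s[V(0,Y)]\ge V(1,\mu), \tag{4.1}$$
with equality only if $\mathcal HV=0$ on $(0,1)\times\mathbb R^n$. If instead $\mathcal HV\ge0$, the conclusion is reversed.

To see this, let $\chi(v)=\int_0^ve^{sz}dz$, which is strictly increasing, and let $\beta$ be a standard Brownian motion in $\mathbb R^n$. We have $|V(\tau,y)|\le c(1+|y|)$ for some $c$. The stochastic integral in Itô's formula for $\chi(V(1-t,\mu+\beta_t))$ is therefore a martingale, and
$$\mathrm E\chi\big(V(\delta,\mu+\beta_{1-\delta})\big)=\chi\big(V(1,\mu)\big)-\int_\delta^1\mathrm E\big[(e^{sV}\mathcal HV)(\tau,\mu+\beta_{1-\tau})\big]d\tau.$$
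As $\delta\to0$, the left side tends to $\mathrm E\chi(V(0,Y))=\chi(\mathcal E_s[V(0,Y)])$ by dominated convergence. This proves both inequalities. The statement about equality follows because $\mathcal HV$ is continuous and $\beta_{1-\tau}$ has a positive density.

**Step 2: the smoothed contrast.** For $s\ne0$ the function $e^{s\rho_\tau}$ solves the heat equation, and for $s=0$ so does $\rho_\tau$. Hence
$$\partial_\tau\rho_\tau=\tfrac12\big(\rho_\tau''+s(\rho_\tau')^2\big),\qquad\text{and in particular}\quad\partial_\tau\rho_\tau(0)=\tfrac12\rho_\tau''(0). \tag{4.2}$$
By Lemma 1, the functions $\rho_\tau'$, $\rho_\tau''$ and $\partial_\tau\rho_\tau$ are bounded on $[\delta,1]\times\mathbb R$. Since $\rho$ is Lipschitz, $\sup_x|\rho_\tau(x)-\rho(x)|$ is bounded for $\tau\le1$ and tends to $0$ with $\tau$. Finally, $\rho$ grows at least linearly. These facts justify the differentiations below and give the regularity required in Step 1.

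For $r=y-X\theta$, set
$$W(\tau,y,\theta)=\sum_i\rho_\tau(r_i),\qquad a_i=\rho_\tau'(r_i),\qquad D_i=\rho_\tau''(r_i),\qquad h_i=D_i\,X_i'(X'DX)^{-1}X_i,$$
where $D=\mathrm{diag}(D_i)$. The Hessian of $W$ in $\theta$ is the positive definite matrix $X'DX$. The $h_i$ are non-negative and their sum is $d$. By Lemma 1,
$$\sum_iD_ih_i\le d\,\rho_\tau''(0). \tag{4.3}$$
By independence of the $\varepsilon_i$, we also have $W(1,\mu,\theta)=\mathcal E_s[W_n(\theta)]$.

**Step 3: the integral.** Take $s=-q$ and $V(\tau,y)=-\log\int e^{-W(\tau,y,\theta)}d\theta$. Then
$$\mathcal E_s[V(0,Y)]=-\log\|I_n\|_q,\qquad V(1,\mu)=-\log K_q,\qquad\rho_1(0)=c_q.$$
Let $\langle\cdot\rangle$ and $\mathrm{var}$ denote the mean and the variance under the probability measure proportional to $e^{-W}d\theta$. Then
$$\nabla V=\langle a\rangle,\qquad\mathrm{tr}\,\nabla^2V=\sum_i\big(\langle D_i\rangle-\mathrm{var}(a_i)\big),\qquad\partial_\tau V=\tfrac12\sum_i\langle D_i+sa_i^2\rangle.$$
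Therefore
$$\mathcal HV=\frac{1-q}2\sum_i\mathrm{var}(a_i). \tag{4.4}$$
The Brascamp–Lieb variance inequality [10, Theorem 4.1] applies to any density proportional to $e^{-W}$, with $W$ of class $C^2$ and $\nabla^2_\theta W$ positive definite. It states that
$$\mathrm{var}(g)\le\big\langle(\nabla_\theta g)'(\nabla_\theta^2W)^{-1}\nabla_\theta g\big\rangle$$
for every $C^1$ function $g$ of finite variance. Since $\nabla_\theta a_i=-D_iX_i$, it gives $\mathrm{var}(a_i)\le\langle D_ih_i\rangle$. By (4.3),
$$0\le\sum_i\mathrm{var}(a_i)\le d\,\rho_\tau''(0).$$
For $q\le1$, (4.2) and (4.4) now give
$$\mathcal HV\ge0\qquad\text{and}\qquad\mathcal H\big(V-(1-q)\,d\,\rho_\tau(0)\big)\le0.$$
Since $\rho_0(0)=0$, Step 1 applied to these two functions yields (2.3). For $q\ge1$, both signs are reversed.

**Step 4: unbounded $\psi$.** The losses obtained from $\min(\psi,M)$ on $(0,\infty)$ are Lipschitz, belong to Class DW, and increase to $\rho$ as $M\to\infty$. By monotone or dominated convergence, the corresponding values of $c_q$, $K_q$ and $\|I_n\|_q$ converge to those of $\rho$. The inequalities pass to the limit.

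**Step 5: the quadratic case.** Let $\rho(t)=\alpha t^2/2$. By a rotation of $\mathbb R^n$ and a linear change of $\theta$, we may take $X=(e_1,\dots,e_d)$. Then $\|I_n\|_q$ and $K_q$ are products over the coordinates, and their last $n-d$ factors agree. Moreover,
$$\|e^{-\rho(x+G)}\|_q=\exp\Big(-c_q-\frac{\alpha x^2}{2(1+q\alpha)}\Big),\qquad1+q\alpha=e^{2qc_q}.$$
So each of the first $d$ coordinates contributes the factor $e^{c_q}(1+q\alpha)^{-1/2}=e^{(1-q)c_q}$ to $\|I_n\|_q/K_q$. $\square$

### 4.3 Proof of Theorem 2

We keep the notation of Section 4.2, with $\sigma=1$, and first suppose that $\rho$ is Lipschitz. Set
$$V(\tau,y)=\min_\theta W(\tau,y,\theta)-d\,\rho_\tau(0).$$
Then $V(0,Y)=\widehat W_n$, and $V(1,\mu)$ is the right side of (2.4).

For $\tau>0$, the minimizer is the unique solution of $X'a=0$. By the implicit function theorem it is smooth in $(\tau,y)$, with Jacobian $(X'DX)^{-1}X'D$ in $y$. Evaluating $r$, $a$, $D$ and $h$ at the minimizer, we get
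$$\nabla V=a,\qquad\nabla^2V=D-DX(X'DX)^{-1}X'D, \tag{4.5}$$
$$\partial_\tau V=\tfrac12\sum_i(D_i+sa_i^2)-\tfrac d2\rho_\tau''(0).$$
The matrix $\nabla^2V$ lies between $0$ and $D$, so the conditions of Step 1 hold. Its trace is $\sum_iD_i(1-h_i)$. Hence, by Lemma 1,
$$\mathcal HV=-\tfrac12\sum_ih_i\big(\rho_\tau''(0)-\rho_\tau''(r_i)\big)\le0, \tag{4.6}$$
and (4.1) gives (2.4). If $\mu\in\mathcal V$, then $V(1,\mu)=(n-d)\rho_1(0)$, because $\rho_1$ is even and convex. This is (2.5).

For a general loss, use the truncation of Step 4. The minima of a non-decreasing sequence of continuous coercive functions on $\mathbb R^d$ converge to the infimum of its limit. Both sides of (2.4) and (2.5) therefore converge.

It remains to study equality for a Lipschitz loss. For a dummy design, both sides of (2.4) equal $\sum_{i:e_i\notin\mathcal V}\rho_1(\mu_i)$.

Conversely, suppose that equality holds, and fix $\tau\in(0,1)$. Then (4.6) vanishes for all $y$. Since $h_i>0$ when $X_i\ne0$, (2.2) shows that $r_i=0$, and hence $a_i=0$, for all such $i$ and all $y$.

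Every sufficiently small $v\in\mathcal V^\perp$ is a value of $a$. Indeed, for $y_i=(\rho_\tau')^{-1}(v_i)$ the minimizer is $\theta=0$. Thus $e_i\in\mathcal V$ whenever $X_i\ne0$. Since $\mathcal V$ is contained in the span of these $e_i$, the design is a dummy design. $\square$

### 4.4 Proof of Proposition 1

By a translation of $\theta$ we may take $\mu=0$. Let $\eta_i=\mathrm{sign}(\zeta_i)$. For $t\in[0,\infty)^n$ and $u\in\mathcal V$, define
$$\Gamma(t,u)=\sum_i\big(t_i-|\eta_it_i-u_i|\big)=\sum_i\min\big(\eta_iu_i,\;2t_i-\eta_iu_i\big).$$
At $t=(|\varepsilon_i|)_i$ we have
$$B_n=\max_{u\in\mathcal V}\Gamma(t,u),\qquad\text{and we set}\quad J_n=\int_{\mathcal V}e^{\lambda\Gamma(t,u)}du.$$
The function $\Gamma$ is jointly concave, and it is Lipschitz and non-decreasing in each $t_i$. Hence $B_n$ and $\log J_n$ are Lipschitz, non-decreasing and concave functions of $t$. For $\log J_n$, concavity is Prékopa's theorem [17] that marginals of log-concave functions are log-concave.

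Apply Jensen's inequality conditionally on $(\zeta_i)$. The expectations of $B_n$ and $\log J_n$ do not decrease when each $\xi_i$ is replaced by its mean $m/\mathrm E|\zeta_1|$. In Class GMN, the resulting noise is i.i.d. Gaussian with mean absolute value $m$.

In Class UMN, the resulting noise is $(2m\zeta_i)$. Write $\zeta_i=2\Phi(G_i)-1$, where the $G_i$ are i.i.d. standard Gaussian with distribution function $\Phi$. Then $\zeta_i$ and $G_i$ have the same sign, and $|\zeta_i|\le\sqrt{2/\pi}\,|G_i|$. By monotonicity we may replace $2m\zeta_i$ by $2m\sqrt{2/\pi}\,G_i$, whose mean absolute value is $4m/\pi$.

In both cases,
$$\mathrm EB_n\le\widetilde{\mathrm E}B_n\qquad\text{and}\qquad\mathrm E\log J_n\le\widetilde{\mathrm E}\log J_n, \tag{4.7}$$
where under $\widetilde{\mathrm E}$ the noise is i.i.d. centered Gaussian with mean absolute value $\kappa m$.

Theorem 2 with $s=0$ gives $\widetilde{\mathrm E}B_n\le\kappa dm$, and the inequality is strict unless $X$ is a dummy design. For a dummy design, $B_n=\sum_{i:e_i\in\mathcal V}|\varepsilon_i|$ has mean $dm$. $\square$

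### 4.5 Proof of Proposition 2

The change of variable $u=X\theta$ gives
$$\Delta_n=A_n-\lambda B_n,\qquad\text{where}\quad A_n=\log J_n+\frac d2\log\frac{\lambda f_0}\pi.$$

**Lower bound for $A_n$.** Let $\nu$ be the Gaussian measure on $\mathcal V$ with density $(\lambda f_0/\pi)^{d/2}e^{-\lambda f_0|u|^2}$, so that $\lambda f_0\int|u|^2d\nu=d/2$. Jensen's inequality gives
$$A_n=\log\int e^{\lambda\Gamma+\lambda f_0|u|^2}d\nu\ge\frac d2-Q,\qquad Q=\lambda\sum_i\int\big(|\varepsilon_i-u_i|-|\varepsilon_i|\big)\,d\nu(u).$$
We have $Q\ge0$ because $\nu$ is centered. By the symmetry of $\varepsilon_i$,
$$\mathrm E\big(|\varepsilon_i-x|-|\varepsilon_i|\big)=\int_0^{|x|}\mathrm P(|\varepsilon_i|\le z)\,dz\le f_0x^2.$$
So $\mathrm EQ\le d/2$. It follows that $\mathrm EA_n\ge0$ and $\mathrm E\max(-A_n,0)\le d/2$.

**Upper bound for $A_n$.** Let $g(x)=\widetilde{\mathrm E}|\varepsilon_1-x|-\kappa m$. By (4.7) and Theorem 1 with $q=0$,
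$$\mathrm E\log J_n\le b\,d+\log\int_{\mathcal V}\exp\Big(-\lambda\sum_ig(u_i)\Big)du.$$
By Lemma 1, $g'(x)/x$ is decreasing on $(0,\infty)$. Hence $g(cx)\ge c^2g(x)$ for $0\le c\le1$.

When $H_{ii}>0$, write $He_i=\sqrt{H_{ii}}\,v_i$ with $|v_i|=1$. The other indices do not contribute. For $u\in\mathcal V$ we get $g(u_i)\ge H_{ii}\,g(v_i'u)$. Moreover, $\sum_iH_{ii}v_iv_i'$ is the identity on $\mathcal V$, and $\sum_iH_{ii}=d$. Under these conditions, the geometric Brascamp–Lieb inequality [2] states that
$$\int_{\mathcal V}\prod_if(v_i'u)^{H_{ii}}du\le\Big(\int_{\mathbb R}f\Big)^d$$
for every integrable $f\ge0$. Take $f=e^{-\lambda g}$. Since $g(x)\ge\max(|x|-\kappa m,0)$, we have $\int f\le2(1+b)/\lambda$. Therefore $\mathrm EA_n\le Cd$.

Combining the two bounds gives $\mathrm E|A_n|\le(C+1)d$. Finally, $B_n\ge0$ and $\lambda\mathrm EB_n\le bd$ by Proposition 1. This proves (2.8). $\square$

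### 4.6 Proof of Proposition 3

Let $\phi(\theta)=\sum_i|Y_i-X_i'(\widehat\theta+\theta)|-\widehat S_n$ and $R(\lambda)=\int e^{-\lambda\phi(\theta)}d\theta$. The function $\phi$ is convex and non-negative, with $\phi(0)=0$. So $R$ is non-increasing, while $\lambda^dR(\lambda)=\int e^{-\lambda\phi(\theta/\lambda)}d\theta$ is non-decreasing.

Set $\lambda^*=1/m$ and $T=\lambda^*\widehat S_n$, which is almost surely positive. The two monotonicity properties give, for $x>0$,
$$(1+x/T)^{-d}\le\frac{R(x/\widehat S_n)}{R(\lambda^*)}\le1+(T/x)^d. \tag{4.8}$$
With the change of variable $x=\lambda\widehat S_n$,
$$\int_0^\infty\!\!\int_{\mathbb R^d}e^{\ell_n(\theta,\lambda)}d\theta\,d\lambda=e^{\ell_n(\widehat\theta,\widehat\lambda)}\;\frac{n!\,e^n}{n^n\,\widehat S_n}\;R(\lambda^*)\;\Theta_n, \tag{4.9}$$
where
$$\Theta_n=\int_0^\infty\frac{R(x/\widehat S_n)}{R(\lambda^*)}\,\frac{x^ne^{-x}}{n!}\,dx.$$
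Integrate (4.8), using Jensen's inequality on the left and $n!/(n-d)!\ge(n!)^{d/n}\ge(n/e)^d$ on the right. This gives
$$\Big(1+\frac{n+1}T\Big)^{-d}\le\Theta_n\le1+\Big(\frac{eT}n\Big)^d.$$
Now $\widehat S_n=\sum_i|\varepsilon_i|-B_n$. The law of large numbers, Proposition 1 and $d=o(n)$ imply that $T/n\to1$ in probability. Hence $\log\Theta_n=O_P(d)$.

By Stirling's formula and Proposition 2 respectively,
$$-2\log\frac{n!\,e^n}{n^n\widehat S_n}=\log n+O_P(1),\qquad-2\log R(\lambda^*)=\log\det(X'X)+O_P(d).$$
Substituting in (4.9) proves (3.2). $\square$
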